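# Finite path length in cyclic projections and Heavy-ball momentum accelerated incremental gradient descent

Claude

*Autonomous unpublished manuscript*

## Abstract

In $\mathbb R^p$, bounded orbits of gradient descent on a convex loss have finite length. The same is true of alternating projections between two convex sets, observed once per cycle. Both facts rest on a convex function that the method decreases. This raises the question: *does a method that cycles through three or more convex sets, or mini-batch losses, also have finite path length?* We show that it does. First, we turn the implicit-regularization expansion for a fixed batch order into an exact inequality, valid without a small step size. Then we prove that every map satisfying this inequality has orbits whose length is controlled by their diameter. For $M$ arbitrary closed convex sets in fixed dimension, the constant is $O(M\log M)$, and an example shows that order $M$ is necessary. The result extends to fixed-order SGD with Heavy-ball momentum, up to a sharp learning-rate threshold, and to federated averaging.

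## 1 Introduction

Many algorithms split a problem into $M$ pieces and visit them in a fixed order. Examples are cyclic projections, Kaczmarz's method, incremental proximal methods, and stochastic gradient descent (SGD) on data that are shuffled only once. For convex pieces and suitable constant steps, the iterates $u_k$ recorded after each cycle converge whenever a limit cycle exists. The usual proof gives $\sum_k\|u_{k+1}-u_k\|^2<\infty$. It does not decide whether the path length $\sum_k\|u_{k+1}-u_k\|$ is finite.

For projections onto two sets, the length is finite because the method is a projected gradient method (Böhm & Daniilidis, 2022). For three or more sets, the limit cycles have no variational characterization (Baillon et al., 2012), and that argument is unavailable. As far as we know, the question has remained open, even for sets that intersect.

We settle it with an idea from implicit gradient regularization (IGR). Ghosh et al. (2023) fix the sequence of mini-batches and move all past gradients to the current point. They find that SGD with Heavy-ball momentum (SGD+M) follows a modified loss, whose correction is quadratic in the gradients. Their statement has an $O(h^2)$ error on bounded time intervals. We make the same move with convexity in place of Taylor's formula. This leaves no remainder, so the conclusion applies to exact projections and to infinite time.

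## 2 Related literature

Manselli & Pucci (1991) bounded the length of steepest descent curves of quasiconvex functions by a mean-width argument. Daniilidis et al. (2015) extended the bound to all self-contracted curves, and Daniilidis et al. (2019) to a relaxed class called $\lambda$-curves. Our Lemma A.3 is a discrete form of the latter result. Gupta et al. (2021) treated gradient descent on convex losses, and the Heavy-ball method under linear convergence. The closest work is Böhm & Daniilidis (2022), which covers proximal gradient, averaged projections, and alternating projections between two sets. Convergence alone is not enough: Ryu (2026) constructed a convergent Nesterov flow of infinite length.

For more than two sets, finite length is known under structural assumptions, such as subspaces (Güntürk & Thao, 2019) and polyhedral cones (Bauschke & Tung, 2026). Products of *linear* orthogonal projections satisfy the Ritt estimate $\|R^{k+1}-R^k\|=O(1/k)$; see Badea & Seifert (2016). Our Lemma A.2 is a nonlinear estimate of this type. Its hypothesis is a variant of angle-boundedness (Brézis & Browder, 1975; Baillon & Haddad, 1977), and the dyadic summation behind it is borrowed from Young (1936).

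IGR was identified for gradient descent by Barrett & Dherin (2021). Smith et al. (2021) derived it for SGD by averaging over batch orders, which removes the order-dependent terms. We need the fixed-order viewpoint of Ghosh et al. (2023), because those terms are exactly what makes cyclic orbits spiral.

## 3 Path length and its relation to a modified loss

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. For a finite sequence, write

$$\operatorname{len}(u_0,\dots,u_n)=\sum_{k<n}\|u_{k+1}-u_k\|,\qquad \operatorname{diam}(u_0,\dots,u_n)=\max_{k,l\le n}\|u_k-u_l\|.$$

Contraction properties do not control the ratio of these quantities. Multiplication by $e^{i\varphi}\cos\varphi$ is firmly nonexpansive on $\mathbb C=\mathbb R^2$. Yet the orbit of $1$ has length $\cot(\varphi/2)$, which is unbounded as $\varphi\to0$. Some gradient structure is needed.

To see how much of it survives in a cycle, take convex losses $E_1,\dots,E_M$. Starting from $x_0=u$, set

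$$G_i(u)=h\nabla E_i(x_{i-1}),\qquad x_i=x_{i-1}-G_i(u),\qquad V(u)=h\sum_iE_i(x_{i-1}).$$

Adding the convexity inequalities of the $E_i$ gives, for all $u$ and $w$,

$$V(w)\ge V(u)+\Big\langle\sum_iG_i(u),\,w-u\Big\rangle-\sum_{j<i}\big\langle G_i(u),\,G_j(w)-G_j(u)\big\rangle .$$

Without the last term, a cycle would be one gradient step on a convex loss. The symmetric part of that term is, to first order, the increment of $\frac14\sum_i\|G_i\|^2-\frac14\|\sum_iG_i\|^2$, an IGR term. Its antisymmetric part is a signed area, which in general is not the increment of any function. The following definition keeps both parts.

**Definition 3.1 (Modified loss with constant $a$).** Let $R:\mathbb R^d\to\mathbb R^d$ and $B=I-R$. We say that $R$ *has a modified loss with constant $a$* if there are maps $V:\mathbb R^d\to\mathbb R$ and $g:\mathbb R^d\to\mathbb R^m$, and matrices $F$ and $K$, such that

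$$B=Fg,\qquad \|F\|^2\le a,\qquad \|K\|\le a,$$

and, for all $u$ and $w$,

$$\|Ru-Rw\|^2+\|g(u)-g(w)\|^2\le\|u-w\|^2,\tag{1}$$

$$V(w)\ge V(u)+\langle Bu,w-u\rangle+\big\langle g(u),K(g(w)-g(u))\big\rangle.\tag{2}$$

The function $V$ need not be convex and need not decrease along orbits.

Below, $\Gamma_d=e^{O(d\log(d+1))}$ is a constant that depends only on the dimension and is nondecreasing in it.

## 4 Finite path length for cyclic projections

The difficulty is that the area term has no sign and accumulates over infinitely many cycles. We control it by applying (1) to the orbit and its own time shifts. The proofs are in the appendix.

**Theorem 4.1 (Cyclic projections).** *Let $C_1,\dots,C_M\subset\mathbb R^p$ be nonempty closed convex sets with projections $P_i$. Let $R=P_M\cdots P_1$ and $u_k=R^ku_0$. Then, for every $n$,*

$$\operatorname{len}(u_0,\dots,u_n)\le\Gamma_p\,M\log(2M)\,\operatorname{diam}(u_0,\dots,u_n).$$

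*If $R$ has a fixed point, then*

$$\sum_{k=0}^\infty\|u_{k+1}-u_k\|\le2\Gamma_p\,M\log(2M)\,\operatorname{dist}(u_0,\operatorname{Fix}R).\tag{3}$$

**Remark 4.1.** No regularity, error bound or semialgebraicity is assumed. A fixed point exists if the sets intersect, or if one of them is bounded (Gubin et al., 1967).

**Remark 4.2.** The successive visits to any one set $C_i$ form a nonexpansive image of $(u_k)$, so they also satisfy (3). Observing once per cycle is necessary. For the unit disk and a tangent line, the distance $t_k$ from the iterate on the line to the contact point satisfies $t_{k+1}^{-2}=t_k^{-2}+1$. The individual projection steps therefore have size of order $1/k$.

### 4.1 A linear model in four dimensions

The constant in (3) must grow with $M$. In $\mathbb C^2=\mathbb R^4$, let $M\ge2$, $\omega=e^{2\pi i/M}$, and

$$e_j=(\cos\varepsilon,\ \omega^j\sin\varepsilon),\qquad C_j=\mathbb Ce_j .$$

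Then $P_je_{j-1}=\mu e_j$, where $\mu=1-(1-\bar\omega)\sin^2\varepsilon$. For small $\varepsilon>0$, we have $|\mu|<1$ and $\operatorname{Fix}R=\{0\}$. The orbit of $e_0$ is the spiral $\mu^{Mk}e_0$, whose length is

$$\frac{|1-\mu^M|}{1-|\mu|^M}\ \xrightarrow{\ \varepsilon\to0\ }\ \frac{|1-\omega|}{1-\cos(2\pi/M)}=\frac1{\sin(\pi/M)}\ge\frac M\pi .$$

Thus, in every dimension $p\ge4$, the dependence on $M$ in (3) is optimal up to the logarithm. The example also shows that cyclic projections are not self-contracted in general, since self-contractedness would give a constant independent of $M$.

## 5 Finite path length in SGD with momentum

Let $E_1,\dots,E_M$ be convex on $\mathbb R^p$ with $L$-Lipschitz gradients. Fix $h>0$ and $\beta\in[0,1)$. From any pair $x^{-1},x^0$, fixed-order SGD+M iterates as

$$x^{j+1}=x^j-h\nabla E_{(j\bmod M)+1}(x^j)+\beta(x^j-x^{j-1}).\tag{4}$$

Write $v^j=x^j-x^{j-1}$ and define the state

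$$w^j=\Big(x^j+\frac{\beta}{1-\beta}v^j,\ \frac{\sqrt\beta}{1-\beta}v^j\Big).\tag{5}$$

Its first component is the auxiliary sequence of Ghadimi et al. (2015).

**Theorem 5.1 (SGD+M).** *Suppose that*

$$\theta:=\frac L2\cdot\frac h{1-\beta}\cdot\frac{1+\beta}{1-\beta}<1,$$

*and put $a=M/(1-\theta)$. Then*

$$\sum_{k=0}^\infty\|x^{(k+1)M}-x^{kM}\|\le\sqrt2\,\Gamma_{2p}\,a\log(2a)\,\sup_{k,l}\|w^{kM}-w^{lM}\|.$$

*In particular, the sum is finite whenever the iterates are bounded. If (4) has an $M$-periodic solution with initial state $w^*$, the supremum is at most $2\|w^0-w^*\|$.*

**Remark 5.1.** The parameter $\theta$ contains the effective learning rate $h/(1-\beta)$ and the factor $(1+\beta)/(1-\beta)$ by which momentum amplifies IGR in Ghosh et al. (2023). Here that factor comes from the exact identity (12). For fixed $\theta$, the constant in the theorem is independent of $\beta$.

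**Remark 5.2 (The threshold is sharp).** For any $h,L,\beta$ with $\theta>1$, there are finitely many convex quadratics on $\mathbb R^2$, with $L$-Lipschitz gradients and common minimizer $0$, for which (4) has an unbounded solution. So above the threshold, a periodic solution no longer guarantees finite length.

## 6 Combined effects of composition and averaging

Both theorems follow from a calculus for Definition 3.1 and one general bound.

**Theorem 6.1 (Calculus).** *The following maps have modified losses.*

1. *A gradient step $I-h\nabla E$, with $E$ convex, $\nabla E$ $L$-Lipschitz and $0<hL<2$, has constant $hL/(2-hL)$. Proximal maps of proper closed convex functions, including projections, have constant $1$.*
2. *For $0<\beta<1$ and $\theta<1$, one step of (4), acting on the state (5), has constant $1/(1-\theta)$.*
3. *A composition of maps with constants $a_i$ has constant $\sum_ia_i$.*
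4. *A convex combination of maps with constants $a_i$ has constant $\max_ia_i$.*

**Theorem 6.2 (Length bound).** *If $R:\mathbb R^d\to\mathbb R^d$ has a modified loss with constant $a\ge1$, then every orbit $u_k=R^ku_0$ satisfies*

$$\operatorname{len}(u_0,\dots,u_n)\le\Gamma_d\,a\log(2a)\,\operatorname{diam}(u_0,\dots,u_n).\tag{6}$$

**Remark 6.1.** This covers incremental proximal methods, string-averaged projections, and projections relaxed by any parameters in $(0,2)$. It also covers federated averaging on smooth convex losses with full participation and $\tau$ local steps. There $a=\max\{1,\tau hL/(2-hL)\}$, whatever the number of clients, although the update is not a gradient field in general (Charles & Rush, 2022).

**Remark 6.2.** A maximal monotone operator $\mathcal A$ on $\mathbb R^d$ is *angle-bounded* with constant $a\ge1$ if

$$\langle\xi_1-\xi_3,x_2-x_1\rangle\le a\langle\xi_2-\xi_3,x_2-x_3\rangle\quad\text{whenever }\xi_i\in\mathcal Ax_i .$$

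Bound (6) also holds for constant-step proximal sequences of such an operator, and for solutions of $u'\in-\mathcal Au$. Hence the finite length of bounded convex gradient flows extends to this class of non-gradient flows.

## 7 Conclusion

A modified loss for a fixed batch order, kept as an exact inequality, can replace the descent function that cyclic methods lack. It gives finite path length for cyclic projections onto any number of convex sets, and for fixed-order SGD+M below a sharp threshold. We do not know whether the factor $\log M$ can be removed, and we have not optimized $\Gamma_d$. The proof requires the same map in every cycle, so it does not cover reshuffling or varying learning rates.

# Appendix

Section A proves Theorem 6.2 in two parts:

- Theorem A.1 is a local bound, which controls stretches of the orbit with nearly constant speed.
- Theorem A.4 joins these stretches into the global bound, using Lemmas A.2 and A.3.

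Section B proves Theorem 6.1. Section C deduces Theorems 4.1 and 5.1, and Section D proves Remarks 5.2 and 6.2.

## A Proof of Theorem 6.2

Put $\Delta(u,w)=\|u-w\|^2-\|Ru-Rw\|^2$. We use only two consequences of Definition 3.1. For all $u,w,y$,

$$\|Bu-Bw\|^2\le a\,\Delta(u,w),\tag{7}$$

$$\langle Bu,w-u\rangle+\langle Bw,y-w\rangle+\langle By,u-y\rangle\le a\big(\Delta(u,w)+\Delta(w,y)+\Delta(y,u)\big).\tag{8}$$

Inequality (7) follows from (1) and $B=Fg$. For (8), add (2) around the triangle $u\to w\to y\to u$. The values of $V$ cancel, and the three bilinear terms sum to

$$\big\langle g(u)-g(y),K(g(w)-g(u))\big\rangle+\big\langle g(w)-g(y),K(g(y)-g(w))\big\rangle .$$

By (1), the absolute value of this sum is at most $a\sqrt{\Delta(y,u)\Delta(u,w)}+a\Delta(w,y)$. This proves (8).

For the rest of this section, assume only (7) and (8), with $a\ge1$. By (7), $\Delta\ge0$, so $R$ is nonexpansive. Also,

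$$\langle Bu-Bw,u-w\rangle=\tfrac12\big(\Delta(u,w)+\|Bu-Bw\|^2\big)\le a\,\Delta(u,w).\tag{9}$$

For an orbit, write $b_k=Bu_k=u_k-u_{k+1}$ and $\sigma_k=\|b_k\|$. The speeds $\sigma_k$ are nonincreasing. We may assume $\sigma_0>0$, since otherwise the orbit is constant.

**Theorem A.1 (Local bound).** *For $n\ge1$ and $r=\operatorname{diam}(u_0,\dots,u_n)$,*

$$n\,\sigma_{n-1}^2\le108\,a\,\sigma_0\,r .$$

*Proof.* Write $\Delta_{kl}=\Delta(u_k,u_l)$. For each lag $1\le s\le n$, telescoping gives

$$S(s):=\sum_{k\ge0}\Delta_{k,k+s}\le\|u_s-u_0\|^2\le\min\{s\sigma_0,r\}^2.\tag{10}$$

Let $W(k,l)=\langle b_l,u_k-u_l\rangle$. Apply (8) to $(u_m,u_l,u_k)$. Its left side equals

$$W(l,m)+W(k,l)-W(k,m)-\langle b_k-b_m,u_k-u_m\rangle .$$

Together with (9), this shows that

$$W(k,l)+W(l,m)\le W(k,m)+a(\Delta_{kl}+\Delta_{lm}+2\Delta_{km}).$$

Let $T$ be the largest power of two with $2T-1\le n$, so that $n<4T$. For $s=1,2,4,\dots,T$, define

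$$Q(s)=\frac1T\sum_{t=0}^{T-1}\ \sum_{j=0}^{T/s-1}W\big(t+js,\ t+(j+1)s\big).$$

All indices are at most $2T-1\le n$. Each integer has at most $T/s$ representations as $t+js$ in this sum. Merging adjacent intervals in pairs therefore gives, for $2s\le T$,

$$Q(s)\le Q(2s)+a\frac{S(s)}s+2a\frac{S(2s)}{2s}.$$

By (10), $S(s)/s\le\min\{s\sigma_0^2,\ r^2/s\}$. Over powers of two, the terms with $s\le r/\sigma_0$ sum to at most $2\sigma_0r$, and so do the remaining terms. Since $Q(T)\le\sigma_0r$, we obtain

$$Q(1)\le(1+12a)\sigma_0r .$$

For a lower bound, (7) gives, for $k\le n-1$,

$$W(k,k+1)=\langle b_{k+1},b_k\rangle\ge\tfrac12\sigma_k^2-\tfrac12\|b_{k+1}-b_k\|^2\ge\tfrac12\sigma_{n-1}^2-\tfrac a2\Delta_{k,k+1}.$$

Hence $Q(1)\ge\frac T2\sigma_{n-1}^2-\frac a2S(1)$, where $S(1)\le\sigma_0r$. Comparing the two bounds gives $T\sigma_{n-1}^2\le27a\sigma_0r$. The claim follows from $n<4T$. ∎

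Fix $n\ge1$ and split the steps according to their speed. For $j\ge0$, let

$$s_j=2^{-j}\sigma_0,\qquad I_j=\{0\le k<n:\ s_j/2<\sigma_k\le s_j\}.$$

Each $I_j$ is an interval of integers, and every nonzero step belongs to one of them. For nonempty $I_j$, let $r_j$ be the diameter of $\{u_k,u_{k+1}:k\in I_j\}$. Apply Theorem A.1 to the $|I_j|$ steps starting at the first index of $I_j$. This gives $|I_j|s_j^2/4\le108as_jr_j$. With $A=\lceil864a\rceil$, we conclude that

$$|I_j|\,s_j\le\tfrac A2\,r_j.\tag{11}$$

**Lemma A.2.** *Let $r=\operatorname{diam}(u_0,\dots,u_n)$ and $e=\|u_n-u_0\|$. Then $n\sigma_n\le Ar$ and $r\le12Ae$.*

*Proof.* For the first claim, assume $\sigma_n>0$. Every nonempty $I_j$ has $s_j\ge\sigma_n$. By (11),

$$n\sigma_n=\sum_j|I_j|\sigma_n\le\frac{Ar}2\sum_{j:\,s_j\ge\sigma_n}\frac{\sigma_n}{s_j}\le Ar .$$

For the second claim, nonexpansiveness gives $\|u_{k+n}-u_k\|\le e$ for all $k$, and hence $\|u_{k+jn}-u_k\|\le je$. Set $q=2A$. Then

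$$\operatorname{diam}(u_0,\dots,u_{qn})\le r+2qe,\qquad r-2qe\le\operatorname{diam}(u_{qn},\dots,u_{qn+n})\le n\sigma_{qn}.$$

The first claim, with $qn$ in place of $n$, now yields $q(r-2qe)\le A(r+2qe)$. Since $q=2A$, this is $r\le6qe=12Ae$. ∎

The next lemma is the only place where finite dimension is used. Its proof follows Manselli & Pucci (1991) and Daniilidis et al. (2019).

**Lemma A.3.** *Let $\lambda=1/(2d+2)$ and $\Lambda_d=(6/\sqrt\lambda)^{d+1}$. Suppose that $y_1,\dots,y_J\in\mathbb R^d$ satisfy*

$$\|y_m-y_l\|\le\|y_i-y_l\|+\lambda\|y_i-y_m\|\qquad(i<m<l).$$

*Then $\operatorname{len}(y_1,\dots,y_J)\le\Lambda_d\operatorname{diam}(y_1,\dots,y_J)$.*

*Proof.* Fix $i$ with $\ell_i=\|y_{i+1}-y_i\|>0$. For $l>i+1$, the hypothesis and the triangle inequality give $\ell_i\le2\|y_l-y_i\|+\lambda\ell_i$. Thus $\|y_l-y_i\|\ge\ell_i/3$ for every $l>i$.

Let $\xi_l=(y_l-y_i)/\|y_l-y_i\|$. Squaring the hypothesis gives $\langle\xi_m,\xi_l\rangle\ge-\lambda$. Let $\zeta$ be the point of least norm in the convex hull of the $\xi_l$. By Carathéodory's theorem, it is a convex combination of at most $d+1$ of them. Therefore

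$$\|\zeta\|^2\ge\frac1{d+1}-\lambda=\lambda .$$

Minimality of $\|\zeta\|$ gives $\langle\zeta/\|\zeta\|,\xi_l\rangle\ge\sqrt\lambda$. So every unit vector $\nu$ within $\sqrt\lambda/2$ of $\zeta/\|\zeta\|$ satisfies

$$\langle\nu,y_l-y_i\rangle\ge\frac{\sqrt\lambda}6\,\ell_i\qquad(l>i).$$

For $\varepsilon\le1$, the unit sphere is covered by at most $(3/\varepsilon)^d$ caps of radius $\varepsilon$. These vectors $\nu$ therefore have normalized measure at least $(\sqrt\lambda/6)^d$.

Now let $f_i(\nu)=\min_{l\ge i}\langle\nu,y_l\rangle$. This is nondecreasing in $i$, with total increase at most $\operatorname{diam}(y_1,\dots,y_J)$. We have shown that the average of $f_{i+1}-f_i$ over the sphere is at least $\ell_i/\Lambda_d$. This is trivially true when $\ell_i=0$ as well. Summing over $i$ proves the lemma. ∎

**Theorem A.4 (Global bound).** *If $R$ satisfies (7) and (8) with $a\ge1$, then (6) holds.*

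*Proof.* Let $r=\operatorname{diam}(u_0,\dots,u_n)$. For nonempty $I_j$, let $r_j'$ be the diameter of $\{u_k:k\in I_j\}$. Then $r_j\le r_j'+s_j$, and $\sum_js_j\le2\sigma_0\le2r$. By (11),

$$\operatorname{len}(u_0,\dots,u_n)\le\sum_j|I_j|s_j\le\frac A2\Big(\sum_jr_j'+2r\Big).$$

Put $N=\lceil\log_2(48(d+1)A^2)\rceil$, so that $12A^2\,2^{1-N}\le\lambda$. Fix a residue class modulo $N$, and let $j_1<\dots<j_J$ be the indices in it with $I_j\ne\emptyset$.

Choose times $t_i\in I_{j_i}$ successively, and write $y_i=u_{t_i}$. The first time is arbitrary. For $i\ge2$, choose $t_i$ so that

$$\|y_i-y_{i-1}\|\ge r'_{j_i}/2 .$$

This is possible because one of two points realizing the diameter $r'_{j_i}$ is that far from $y_{i-1}$.

We check the hypothesis of Lemma A.3. Let $i<m<l$. For every $k$,

$$\|u_{k+1}-y_l\|\le\|Ru_k-Ry_l\|+\|Ry_l-y_l\|\le\|u_k-y_l\|+\sigma_{t_l}.$$

Hence $\|y_m-y_l\|\le\|y_i-y_l\|+(t_m-t_i)\sigma_{t_l}$. Since $j_l\ge j_m+N$, we have $\sigma_{t_l}\le2^{1-N}\sigma_{t_m}$. Lemma A.2, applied to the orbit starting at $y_i$, gives

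$$(t_m-t_i)\sigma_{t_m}\le12A^2\|y_m-y_i\| .$$

So $(t_m-t_i)\sigma_{t_l}\le\lambda\|y_m-y_i\|$, as required.

Lemma A.3 now gives $\sum_ir'_{j_i}\le(1+2\Lambda_d)r$. Summing over the $N$ residue classes, we find

$$\operatorname{len}(u_0,\dots,u_n)\le\frac A2\big(N(1+2\Lambda_d)+2\big)\,r .$$

Finally, $A\le865a$, $N=O(\log(2a)+\log(d+1))$, and $\Lambda_d=(72(d+1))^{(d+1)/2}$. This proves (6), and with it Theorem 6.2. ∎

## B Proof of Theorem 6.1

In this section, $\delta$ denotes the value at $w$ minus the value at $u$, and $\delta w=w-u$. We use the Baillon–Haddad inequality: if $E$ is convex with $L$-Lipschitz gradient, then

$$\langle\nabla E(x)-\nabla E(x'),x-x'\rangle\ge L^{-1}\|\nabla E(x)-\nabla E(x')\|^2 .$$

**Part 1.** Here $B=h\nabla E$. With $a=hL/(2-hL)$,

$$\Delta(u,w)=2\langle\delta B,\delta w\rangle-\|\delta B\|^2\ge\|\delta B\|^2/a .$$

Take $g=B/\sqrt a$, $F=\sqrt a\,I$, $K=0$ and $V=hE$. A proximal map is a unit gradient step on the Moreau envelope, which is convex with $1$-Lipschitz gradient. So it has constant $1$.

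**Part 2.** Write the state (5) as $(z,y)$, so that $x=z-\sqrt\beta\,y$. Set

$$G=\frac h{1-\beta}\nabla E(x),\qquad q=\sqrt\beta\,(v+G),\qquad \rho=\frac{1+\beta}{1-\beta}.$$

Substitution in (4) shows that one step sends $(z,y)$ to $(z-G,y-q)$. Thus $B=(G,q)$. Moreover, $y=(q-\sqrt\beta\,G)/(1-\beta)$. For any pair $(\tilde G,\tilde q)$, it follows that

$$\big\langle(\tilde G,\tilde q),\delta w\big\rangle=\langle\tilde G,\delta x\rangle+\frac{\big\langle\tilde q+\sqrt\beta\,\tilde G,\ \delta q-\sqrt\beta\,\delta G\big\rangle}{1-\beta}.$$

The last term is a bilinear form in $(\tilde G,\tilde q)$ and $\delta B$, of norm at most $\rho$.

First take $(\tilde G,\tilde q)=\delta B$. This gives

$$\Delta(u,w)=2\langle\delta G,\delta x\rangle-\rho\|\delta G\|^2+\rho\|\delta q\|^2.\tag{12}$$

By the Baillon–Haddad inequality, $2\langle\delta G,\delta x\rangle\ge(\rho/\theta)\|\delta G\|^2$. Since $1/\theta-1\ge1-\theta$, we obtain $\Delta\ge\rho(1-\theta)\|\delta B\|^2$. So (1) holds with $g=\sqrt{\rho(1-\theta)}\,B$, and $\|F\|^2\le1/(1-\theta)$.

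Next take $(\tilde G,\tilde q)=Bu$ and $V=hE(x)/(1-\beta)$. Convexity gives $\delta V\ge\langle G(u),\delta x\rangle$. This is (2), with $\|K\|\le\rho/(\rho(1-\theta))=1/(1-\theta)$.

**Part 3.** Let $R=R_M\cdots R_1$, where $R_i$ has data $(V_i,g_i,F_i,K_i)$. Put $u^{(0)}=u$ and $u^{(i)}=R_iu^{(i-1)}$, and define

$$V(u)=\sum_iV_i(u^{(i-1)}),\qquad g(u)=\big(g_i(u^{(i-1)})\big)_i,\qquad F=[F_1\ \cdots\ F_M].$$

Then $B=Fg$ and $\|F\|^2\le\sum_ia_i$. Inequality (1) follows by telescoping.

Add the inequalities (2) of the individual maps, and substitute

$$w^{(i-1)}-u^{(i-1)}=w-u-\sum_{j<i}F_j\,\delta g_j .$$

The result is (2) with a block lower-triangular matrix $K$. Its diagonal blocks are $K_i$, and its $(i,j)$ block for $j<i$ is $-F_i^{\mathsf T}F_j$. Every $(i,j)$ block has norm at most $\sqrt{a_ia_j}$, so $\|K\|\le\sum_ia_i$.

**Part 4.** For a convex combination $R=\sum_it_iR_i$, take

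$$V=\sum_it_iV_i,\qquad g=(\sqrt{t_i}\,g_i)_i,\qquad F=[\sqrt{t_i}\,F_i]_i,\qquad K=\operatorname{diag}(K_i).$$

Inequality (1) follows from convexity of the squared norm, and (2) by averaging. Both $\|F\|^2$ and $\|K\|$ are at most $\max_ia_i$. ∎

## C Proof of Theorems 4.1 and 5.1

By Parts 1 and 3 of Theorem 6.1, $P_M\cdots P_1$ has a modified loss with constant $M$. Theorem 6.2 gives the first bound of Theorem 4.1. If $u^*$ is a fixed point, then $\|u_k-u^*\|\le\|u_0-u^*\|$. The orbit therefore has diameter at most $2\|u_0-u^*\|$, which gives (3).

For Theorem 5.1, the map $w^{kM}\mapsto w^{(k+1)M}$ has a modified loss with constant $M/(1-\theta)$, by Parts 2 and 3. When $\beta=0$, use Part 1 on $\mathbb R^p$ instead; its constant is $\theta/(1-\theta)$. Apply Theorem 6.2, and note that $(z,y)\mapsto z-\sqrt\beta\,y$ is $\sqrt2$-Lipschitz. An $M$-periodic solution gives a fixed point $w^*$, and the diameter is bounded as before. ∎

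## D Proof of Remarks 5.2 and 6.2

**Remark 5.2.** We use a rotating solution, in the spirit of the cycles of Goujaud et al. (2025). Identify $\mathbb R^2$ with $\mathbb C$, and put

$$\varphi=2\pi/M,\qquad\zeta=te^{i\varphi},\qquad\mu=(1+\beta-\zeta-\beta/\zeta)/h .$$

At $t=1$, we have $h\mu=(1+\beta)(1-\cos\varphi)-i(1-\beta)\sin\varphi$. Hence $|\mu|^2/(L\operatorname{Re}\mu)\to1/\theta<1$ as $M\to\infty$. We can therefore fix $M$, and then $t>1$, so that $|\mu-L/2|<L/2$.

The real-linear maps

$$H_jx=\tfrac L2x+\big(\mu-\tfrac L2\big)e^{2ij\varphi}\,\bar x$$

are symmetric and $M$-periodic in $j$. Their eigenvalues $L/2\pm|\mu-L/2|$ lie in $(0,L)$, and $H_j\zeta^j=\mu\zeta^j$. With the loss $\frac12\langle x,H_jx\rangle$ at step $j$, the unbounded sequence $x^j=\zeta^j$ solves (4). ∎

**Remark 6.2.** Let $R=(I+h\mathcal A)^{-1}$. Write three arbitrary points as $u_i=x_i+h\xi_i$, with $x_i=Ru_i$ and $\xi_i\in\mathcal Ax_i$. Then $Bu_i=h\xi_i$, and

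$$\Delta(u_i,u_j)=2h\langle\xi_i-\xi_j,x_i-x_j\rangle+h^2\|\xi_i-\xi_j\|^2 .$$

This gives (7). With indices modulo three, the left side of (8) equals

$$h\langle\xi_1-\xi_3,x_2-x_1\rangle-h\langle\xi_2-\xi_3,x_2-x_3\rangle-\frac{h^2}2\sum_i\|\xi_{i+1}-\xi_i\|^2 .$$

By angle-boundedness, this is at most $a\Delta(u_2,u_3)$. So Theorem A.4 applies, with a constant independent of $h$.

For $u_0\in\overline{\operatorname{dom}\mathcal A}$, the iterates $R^{\lfloor t/h\rfloor}u_0$ converge as $h\to0$ to the solution $u(t)$, uniformly on bounded intervals (Crandall & Liggett, 1971). Passing to the limit along any finite partition of a time interval gives (6) for the flow. ∎
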